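# The maximum acyclic subgraph problem in bounded degree: linear-time approximation and Unique Games hardness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G=(V,A)$ be a directed graph of maximum degree at most $d$. Hassin and Rubinstein approximated its maximum acyclic subgraph within $1/2+\Omega(1/\sqrt d)$ in time $O(|A|+d^3)$, in the unweighted case. We give a deterministic algorithm that allows arc weights and uses $O(|V|+|A|)$ arithmetic operations. Its ratio is at least $1/2+0.25/\sqrt d$ for every $d\ge3$, and at least $1/2+0.48/\sqrt d$ for all sufficiently large $d$. We also prove that if the Unique Games Conjecture holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, then for large $d$ no polynomial algorithm attains $1/2+1.26/\sqrt d$. Under these assumptions the best polynomial-time ratio is therefore $1/2+\Theta(1/\sqrt d)$.

*Keywords:* Analysis of algorithms; Derandomization; Hardness of approximation

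## 1. Introduction

Let $G=(V,A)$ be a directed graph without loops or parallel arcs, with weights $w_{uv}>0$ on its arcs. The *maximum acyclic subgraph problem* asks for a heaviest set of arcs containing no directed cycle. It is NP-hard [13]. The better of any vertex order and its reverse gives ratio $1/2$. Guruswami, Manokaran and Raghavendra [11] proved that beating this by a constant is NP-hard under the Unique Games Conjecture (UGC). A proof of the conjecture has recently been announced [16]; we keep it as a hypothesis.

More is possible when every vertex meets at most $d$ arcs. For unit weights, Berger and Shor [4] obtained the ratio $1/2+\Omega(1/\sqrt d)$ deterministically in time $O(|A||V|)$, and Hassin and Rubinstein [12] obtained it in time $O(|A|+d^3)$. Alon [1] proved a bound of the same order for weighted graphs.

The best general bound we know of is due to Zhou [21]. He showed that the Berger–Shor algorithm gives $1/2+(\sqrt2/6)/\sqrt d$ in expectation, where $\sqrt2/6=0.2357\ldots$. His algorithm is randomized, allows weights, and takes time $O(|A|+|V|\log|V|)$. The bound is tight for the directed triangle. Stronger results are known for very small degrees [15]. Charikar, Makarychev and Makarychev [6] gave a guarantee in terms of $\log|V|$, which is preferable when $d\gg\log^2|V|$.

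Random tournaments show that the order $1/\sqrt d$ cannot be improved when the solution is compared with $|A|$ [9]. This does not limit the approximation ratio, since in those graphs the optimum is itself close to $|A|/2$.

In this paper we reduce the deterministic running time to linear, improve the constant, and prove hardness of matching order. Put

$$\kappa=\sqrt{2\pi/27}=0.4824\ldots.$$

For each fixed $\varepsilon>0$ and all sufficiently large $d$, we obtain the ratio $1/2+(\kappa-\varepsilon)/\sqrt d$ for weighted graphs in deterministic linear time (Theorem 6). The ratio $1/2+1/(4\sqrt d)$ holds for every $d\ge3$ (Theorem 8). Assuming the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the ratio $1/2+(\sqrt{\pi/2}+\varepsilon)/\sqrt d$ is unattainable in polynomial time for large $d$ (Theorem 11). The two asymptotic constants differ by the factor $3\sqrt3/2<2.6$, and we do not close this gap.

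We count arithmetic operations and comparisons at unit cost. The constants hidden in our running times are independent of $d$, but very large. Remark 9 gives a simple linear algorithm with a weaker guarantee.

## 2. Inducing a solution from a partition

Set $w_{uv}=0$ for $(u,v)\notin A$ and $W_{uv}=w_{uv}-w_{vu}$. Let $W_v$ be the row $(W_{vu})_{u\in V}$, and let $d_v$ be the degree of $v$. The *gain* of a permutation $\sigma$ is

$$g(\sigma)=\sum_{\sigma(u)<\sigma(v)}W_{uv}.$$

The forward arcs of $\sigma$ are acyclic and weigh $(w(A)+g(\sigma))/2$. No gain exceeds $\frac12\sum_v\|W_v\|_1$. This quantity is at most $w(A)$, with equality when $G$ has no cycles of length 2. Hence, for $0\le\lambda\le1/2$,

$$g(\sigma)\ge\lambda\sum_v\|W_v\|_1\quad\Longrightarrow\quad\sigma\text{ gives ratio at least }\tfrac12+\lambda.\tag{1}$$

Let $\mathcal P$ be a partition of $V$ into *blocks*. For an order of the blocks, add up $W_{uv}$ over the pairs in which the block of $u$ precedes that of $v$. Let $\gamma=\gamma(\mathcal P)$ be the maximum of this sum.

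If the number of blocks is bounded, a permutation with gain at least $\gamma$ can be found in linear time. We contract the blocks and try all their orders. Inside each block we take the better of the index order and its reverse.

To bound $\gamma$ from below we place the vertices on the circle $\mathbb R/\mathbb Z$. Define an odd function on the circle by $K(0)=0$ and $K(t)=1-2t$ for $0<t<1$. For $\phi:V\to\mathbb R/\mathbb Z$ let

$$F(\phi)=\frac12\sum_{u,v}W_{uv}K(\phi_v-\phi_u).$$

A *block function* is a function on $V$ that is constant on each block. Parts (b) and (c) below are a form of the connection with the cut norm used in [6].

**Lemma 1.** *The following hold for block functions.*

(a) *$F(\phi)\le\gamma$.*

(b) *If $\alpha_v,\beta_v\in\{-1,1\}$, then $\sum_{u,v}W_{uv}\alpha_u\beta_v\le4\gamma$.*

(c) *If $f_v,f'_v$ lie in a real Hilbert space, $\|f_v\|\le r$ and $\|f'_v\|\le r'$, then $|\sum_{u,v}W_{uv}\langle f_u,f'_v\rangle|\le8rr'\gamma$.*

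**Proof.** (a) Cut the circle at a uniformly random point and read off the blocks, ordering coincident blocks at random. If $\phi_v-\phi_u=t\in(0,1)$, then $v$ precedes $u$ with probability $t$. Thus $F(\phi)$ is the expected value of a block order.

(b) Let $\phi_v$ be the argument of the point $(\alpha_v,\beta_v)$ divided by $2\pi$. Then $\alpha_u\beta_v-\alpha_v\beta_u=4K(\phi_v-\phi_u)$. Since $W$ is skew-symmetric, the sum equals $4F(\phi)$.

(c) By Grothendieck's inequality, replacing signs by vectors of norm at most 1 increases the maximum of a real bilinear form by a factor less than 2 [14]. Apply this to the contracted matrix. □

## 3. Randomization

Fix integers $k\ge2$ and $L$, and write $[L]=\{1,\ldots,L\}$. Suppose that each vertex has a *class* $c(v)\in[L]$ and a set $J_v\subseteq[L]\setminus\{c(v)\}$. These will be chosen in Section 4. Define $p_v\in\mathbb R^L$ by

$$p_{vj}=\sum_{u:\,c(u)=j}W_{vu},$$

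and obtain $a_v$ from $p_v$ by setting the coordinates outside $J_v$ to zero.

Let $\mathcal P$ put $u$ and $v$ in the same block when $c(u)=c(v)$, $J_u=J_v$, and

$$\operatorname{sgn}\langle z,p_u\rangle=\operatorname{sgn}\langle z,p_v\rangle\quad\text{for all }z\in\{-k,\ldots,k\}^L.$$

The number of blocks is bounded in terms of $k$ and $L$.

The next algorithm serves only to bound $\gamma(\mathcal P)$. It fixes a random part of the solution and optimizes the rest against it, as Barak et al. [2] do for Boolean constraints. Let $Y=\{l/k:0\le l<k\}$ and $X=\{x_0,\ldots,x_{k-1}\}$, where $x_i=(i-\frac12)/k$. Both are regarded as subsets of the circle.

**Algorithm 2.**

1. Independently for each class $j$, with probability $1/3$ *anchor* it at a uniformly random point $y_j\in Y$. Otherwise call it *free* and set $y_j=*$.
2. For $x\in X$ let $\xi_j(x)=K(y_j-x)$ if $j$ is anchored, and $\xi_j(x)=0$ otherwise. Set $h_v=\sum_j a_{vj}\xi_j$.
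3. If $c(v)$ is anchored, set $\phi_v=y_{c(v)}$. Otherwise let $\phi_v$ be a uniformly random maximizer of $h_v$ on $X$, using one independent draw for each block.

Step 3 is well defined. Indeed, $h_v(x)-h_v(x')=(2/k)\langle z,p_v\rangle$ for some $z\in\{-k,\ldots,k\}^L$ depending only on $y,x,x'$ and $J_v$. So the signs of these differences are the same throughout a block.

The difficulty lies in the arcs between free vertices, whose positions are correlated. We cancel their contribution by an approximate symmetry.

Let $I_j$ indicate that class $j$ is free. On the space $L^2$ of functions of $y$, let $E_j$ be the conditional expectation given $I_j$ and all $y_i$ with $i\ne j$. These are commuting orthogonal projections. Therefore

$$T=\prod_j(2E_j-\mathrm{Id})$$

is an isometry. It fixes constants and commutes with multiplication by each $I_j$.

For $h\in\mathbb R^X$, let $\mu_x(h)$ be the probability that a uniformly random maximizer of $h$ equals $x$. Let $B$ be a standard Brownian bridge, and put

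$$\Lambda_k=\frac2{\sqrt3}\,\mathbb E\max_{0\le i<k}B(i/k).$$

Since $\Pr(\max B>t)=e^{-2t^2}$, we have $\mathbb E\max B=\sqrt{\pi/8}$. Hence $\frac23\Lambda_k\to\kappa$ as $k\to\infty$.

**Lemma 3.** *For every $k$ and $\eta>0$ there is $\tau>0$ with the following property. For every $L$ and every unit vector $a\in\mathbb R^L$ with $\|a\|_\infty\le\tau$, the random vector $h=\sum_j a_j\xi_j$ satisfies*

$$\mathbb E\max_x h(x)\ge\Lambda_k-\eta,\qquad\|T\mu_x(h)-\mu_x(-h)\|_{L^2}\le\eta\quad(x\in X).$$

**Proof.** It suffices to prove that both inequalities eventually hold along every sequence of unit vectors with $\|a\|_\infty\to0$. The $\xi_j$ are independent, identically distributed, bounded and centered. By the central limit theorem, $h$ converges in distribution to a centered Gaussian vector $\Gamma$ with the covariance of $\xi_1$.

If $y_1=l/k$, then

$$\xi_1(x_i)-\xi_1(x_0)=2\,(i/k-\mathbf 1[l<i]).$$

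It follows that $(\Gamma(x_i)-\Gamma(x_0))_i$ is distributed as $(2B(i/k)/\sqrt3)_i$. Thus $\mathbb E\max\Gamma=\Lambda_k$, and the coordinates of $\Gamma$ are almost surely distinct. The second moments of $h$ are bounded, so $\mathbb E\max h\to\Lambda_k$.

For the second inequality, first fix $t\in\mathbb R^X$ and consider $e^{\mathrm i\langle t,h\rangle}$. As $\xi_1$ is centered also when conditioned on $y_1\ne*$, there is a constant $\zeta$ such that

$$\psi(s):=\mathbb E[e^{\mathrm is\langle t,\xi_1\rangle}\mid y_1\ne*]=1-\zeta s^2+O(|s|^3).$$

Hence $2\psi(s)^2-\psi(2s)=1+O(|s|^3)$. By independence,

$$\mathbb E\big[e^{\mathrm i\langle t,h\rangle}\,Te^{\mathrm i\langle t,h\rangle}\big]=\prod_j\Big(\frac23+\frac{2\psi(a_j)^2-\psi(2a_j)}3\Big)\longrightarrow1,$$

because $\sum_j|a_j|^3\le\|a\|_\infty$. Since $T$ is an isometry, this gives $\|Te^{\mathrm i\langle t,h\rangle}-e^{-\mathrm i\langle t,h\rangle}\|\to0$. By linearity, $\|TP(h)-P(-h)\|\to0$ for every finite linear combination $P$ of such exponentials.

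These combinations are dense in $L^2$ of the law of $\Gamma$. Choose $P$ with $\|(\mu_x-P)(\Gamma)\|<\eta/3$. The function $|\mu_x-P|^2$ is bounded and almost surely continuous at $\Gamma$, and $-\Gamma$ has the law of $\Gamma$. So eventually $\|(\mu_x-P)(\pm h)\|<\eta/3$. The triangle inequality completes the proof. □

**Theorem 4.** *For every $\varepsilon\in(0,\kappa)$ there are $k$ and $\tau>0$, independent of $L$, such that if $\|a_v\|_\infty\le\tau\|a_v\|_2$ for all $v$, then*

$$\gamma(\mathcal P)\ge(\kappa-\varepsilon)\sum_v\|a_v\|_2.$$

**Proof.** Choose $k$ and then $\eta$ so that

$$\frac{\frac23(\Lambda_k-\eta)}{1+4k^2\eta}\ge\kappa-\varepsilon,$$

and take $\tau$ from Lemma 3. By Lemma 1(a), $\gamma\ge\mathbb EF(\phi)$. We split $F(\phi)$ into three parts.

Pairs of anchored vertices contribute zero in expectation, since $K$ is odd.

Pairs with exactly one free vertex contribute $\sum_vI_{c(v)}\sum_jp_{vj}\xi_j(\phi_v)$. The term $j=c(v)$ vanishes. Any other term with $j\notin J_v$ has mean zero, since $y_j$ is independent of $(I_{c(v)},\phi_v)$. The remaining terms sum to $\max h_v$, which is independent of $I_{c(v)}$. The expected contribution is therefore at least $\frac23(\Lambda_k-\eta)\sum_v\|a_v\|_2$.

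For pairs of free vertices, define elements of $L^2$ by

$$f_{vx}=I_{c(v)}\mu_x(h_v),\qquad f'_{vx}=I_{c(v)}\mu_x(-h_v).$$

For each $x$ these are block functions of $v$, with norms at most 1. The expected contribution of these pairs is

$$Q(f)=\frac12\sum_{x,x'\in X}K(x'-x)\sum_{u,v}W_{uv}\langle f_{ux},f_{vx'}\rangle.$$

A pair inside one block contributes zero both to $F$ and to this expression.

We have $Q(Tf)=Q(f)$, because $T$ is an isometry. The reflection $y\mapsto-y$, which fixes $*$, preserves the distribution of $y$ and turns $\xi_j(x)$ into $-\xi_j(-x)$. It therefore turns $f'_{vx}$ into $f_{v,-x}$. Since $X=-X$ and $K$ is odd, $Q(f')=-Q(f)$.

Lemma 3 gives $\|Tf_{vx}-f'_{vx}\|\le\eta$ when $a_v\ne0$, and this difference vanishes when $a_v=0$. Replacing the two arguments of each inner product in turn, Lemma 1(c) yields

$$2|Q(f)|=|Q(Tf)-Q(f')|\le8k^2\eta\gamma.$$

Altogether, $\gamma\ge\frac23(\Lambda_k-\eta)\sum_v\|a_v\|_2-4k^2\eta\gamma$, as required. □

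## 4. Derandomization

Since $\mathcal P$ has a bounded number of blocks, the random choices of Algorithm 2 can be replaced by a search over block orders. Contraction followed by exhaustive search was used for rounding by Raghavendra and Steurer [17]. It remains to choose $c$ and $J_v$ so that the vectors $a_v$ are long and have no large coordinates. We do this by fourth moments, a technique developed by Berger [3].

Fix a rational $\varepsilon\in(0,1/20)$ and take $k,\tau$ from Theorem 4. Choose a rational $\delta>0$ such that

$$\rho:=\delta^{1/4}/\varepsilon\le\min(\tau,\varepsilon)/6.$$

Set $L=\lceil11\delta^{-4}\rceil$ and $d_0=\lceil(\varepsilon\delta)^{-2}\rceil$. Define

$$D_v=\max(d_v,d_0),\qquad s_v=\frac{\|W_v\|_1}{\sqrt{D_v}},\qquad t_v=\frac{\|W_v\|_1}{\lceil\sqrt{D_v}\rceil},\qquad S=\sum_vs_v.$$

Consider a vertex $v$ with $r_v:=\|W_v\|_2>0$, and write $b_u=W_{vu}/r_v$. Call a neighbor $u$ *heavy* if $|b_u|>\delta$, and *light* otherwise. There are at most $\delta^{-2}$ heavy neighbors. Let $\ell_v=(\sum_{u\text{ light}}b_u^2)^{1/2}$.

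With $\mathbf e_j$ the unit vectors of $\mathbb R^L$ and $\chi_u=\mathbf e_{c(u)}-\mathbf 1/L$, put

$$Z=\sum_{u\text{ light}}b_u\chi_u,\qquad Z'=\sum_ub_u\chi_u,\qquad\nu=\mathbf e_{c(v)}+\sum_{u\text{ heavy}}\mathbf e_{c(u)}.$$

The *penalty* of $v$ is

$$P_v=(\|Z'\|_2^2-1)^2+(\|Z\|_2^2-\ell_v^2)^2+\sum_jZ_j^4+\sum_j\nu_jZ_j^2.$$

If $r_v=0$, set $P_v=0$. Call $v$ *good* if $r_v>0$ and $P_v\le\delta$.

**Algorithm 5.**

1. Assign classes to the vertices in index order. Each choice minimizes the conditional expectation of $\sum_vt_vP_v$ when the remaining classes are independent and uniform in $[L]$.
2. If $v$ is good and $\ell_v\ge\varepsilon$, set $J_v=\{j:\nu_j=0\}$. Otherwise set $J_v=\emptyset$.
3. Form the partition $\mathcal P$ of Section 3, and output a permutation with gain at least $\gamma(\mathcal P)$.

**Theorem 6.** *For fixed $\varepsilon$, Algorithm 5 runs in time $O(|V|+|A|)$ and returns a permutation $\sigma$ with*

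$$g(\sigma)\ge(\kappa-8\varepsilon)\sum_v\frac{\|W_v\|_1}{\sqrt{\max(d_v,d_0)}}.$$

*In particular, for $d\ge d_0$ its ratio on weighted graphs of maximum degree at most $d$ is at least $1/2+(\kappa-8\varepsilon)/\sqrt d$.*

**Proof.** *Running time.* The penalty $P_v$ is a polynomial of degree 4 in the $3L$ coordinates of $(Z,Z',\nu)$. This vector is a sum of independent terms, one for $v$ and one for each neighbor. List these terms in index order; all the lists can be built in linear time.

For every suffix of a list, compute the joint moments of order at most 4 of its sum. Each suffix takes constant time, given the next one. During Step 1 we also maintain the sum of the terms already fixed. A conditional expectation of $P_v$ then takes constant time, so assigning a class to $u$ takes time $O(d_u+1)$. Only even powers of $r_v$ and $\ell_v$ are needed, so real square roots can be avoided. Steps 2 and 3 are linear because $k$ and $L$ are fixed.

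*Most vertices are good.* For independent uniform classes,

$$\|Z\|_2^2=\Big(1-\frac1L\Big)\ell_v^2+2\sum_{u<u'\text{ light}}b_ub_{u'}\Big(\mathbf 1[c(u)=c(u')]-\frac1L\Big).$$

The terms of the last sum are centered and uncorrelated. So the second term of $P_v$ has mean at most $3/L$, and the same holds for the first.

We also have $\mathbb EZ_j^2\le1/L$ and $\mathbb EZ_j^4\le3/L^2+\delta^2/L$, and $\nu$ is independent of $Z$. Hence

$$\mathbb EP_v\le\delta^2+(10+\delta^{-2})/L\le2\delta^2.$$

Step 1 therefore ensures $\sum_vt_vP_v\le2\delta^2S$. As $t_v\ge s_v/2$,

$$\sum_{v\text{ good}}s_v\ge(1-4\delta)S\ge(1-\varepsilon)S.\tag{2}$$

*A coarse bound.* For $z\in\{-1,1\}^L$, apply Lemma 1(b) with $\beta_u=z_{c(u)}$ and with $\alpha_v$ the sign of $\langle z,p_v\rangle$, taking $+1$ at zero. This gives $\sum_v|\langle z,p_v\rangle|\le4\gamma$.

Khintchine's inequality states that $\mathbb E_z|\langle z,p\rangle|\ge\|p\|_2/\sqrt2$ [18]. Thus $\sum_v\|p_v\|_2\le6\gamma$. The vector $Z'$ is an orthogonal projection of $p_v/r_v$, so a good vertex has $\|p_v\|_2\ge r_v\|Z'\|_2\ge r_v/2$. Consequently

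$$\sum_{v\text{ good}}r_v\le12\gamma.\tag{3}$$

*The vectors $a_v$.* Let $v$ be good with $\ell_v\ge\varepsilon$, and write

$$U=\sum_{u\text{ light}}b_u\mathbf e_{c(u)}=Z+t\mathbf 1.$$

Then $a_v/r_v$ is the restriction of $U$ to $J_v$, and $\|U\|_2^2=\|Z\|_2^2+Lt^2$. Since $\|Z\|_2^2\ge\ell_v^2-\sqrt\delta\ge(1-\rho^2)\ell_v^2$, we get

$$\|U\|_2\ge(1-\rho)\ell_v,\qquad\delta^{1/4}\le2\rho\|U\|_2,\qquad|t|\le\|U\|_2/\sqrt L.$$

At most $1+\delta^{-2}\le\delta^2L$ indices lie outside $J_v$, and the sum of $Z_j^2$ over them is at most $\delta$. Moreover, $\|Z\|_\infty\le\delta^{1/4}$. Therefore

$$\|U-a_v/r_v\|_2\le\sqrt\delta+\delta\|U\|_2\le3\rho\|U\|_2,\qquad\|U\|_\infty\le3\rho\|U\|_2.$$

It follows that $\|a_v\|_\infty\le6\rho\|a_v\|_2\le\tau\|a_v\|_2$. For all other vertices $a_v=0$, so Theorem 4 applies.

It also follows that $\|a_v\|_2\ge(1-4\rho)\ell_vr_v\ge(\ell_v-\varepsilon)r_v$. The bound $\|a_v\|_2\ge(\ell_v-\varepsilon)r_v$ is trivial when $\ell_v<\varepsilon$, so it holds for every good vertex.

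The heavy neighbors contribute at most $r_v/\delta$ to $\|W_v\|_1$. By the Cauchy–Schwarz inequality,

$$\ell_vr_v\ge\frac{\|W_v\|_1-r_v/\delta}{\sqrt{D_v}}\ge s_v-\varepsilon r_v.$$

Summing over good vertices and using (2) and (3), we obtain

$$\sum_v\|a_v\|_2\ge(1-\varepsilon)S-24\varepsilon\gamma.$$

Since $\kappa<1/2$, Theorem 4 now gives $(1+12\varepsilon)\gamma\ge(\kappa-\varepsilon)(1-\varepsilon)S$. Hence $\gamma\ge(\kappa-8\varepsilon)S$. The ratio follows from (1). □

## 5. Small degrees

Below the threshold $d_0$ we use the two-list construction of Hassin and Rubinstein [12], with a random scanning order as in [4]. Its input is a scanning order and a sign $z_v$ for each vertex.

**Algorithm 7.**

1. Start with two empty lists, indexed by $1$ and $-1$.
2. Scan the vertices. Add $v$ at the front of list $z_v$ if the sum of $W_{vu}$ over that list is nonnegative, and at its back otherwise.
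3. Output the better of the two concatenations.

Step 3 adds a nonnegative gain. If the two lists have sums $\Sigma_1$ and $\Sigma_{-1}$ when $v$ is scanned, then $v$ gains $|\Sigma_{z_v}|$. Averaged over $z_v$, this is at least $\frac12|\Sigma_1-\Sigma_{-1}|=\frac12|H_v|$, where

$$H_v=\sum_{u\text{ scanned before }v}z_uW_{vu}.$$

**Theorem 8.** *There is a deterministic algorithm with running time $O(|V|+|A|)$, uniformly in $d$, whose ratio on weighted graphs of maximum degree at most $d$ is at least $1/2+1/(4\sqrt d)$ for every $d\ge3$, and at least $1/2+0.48/\sqrt d$ for all sufficiently large $d$.*

**Proof.** Run Algorithm 5 with $\varepsilon=1/4000$. This settles $d\ge d_0$.

If the maximum degree is below $d_0$, also color the vertices greedily with $d_0^2$ colors, so that vertices within distance 2 in the underlying graph get different colors. Run Algorithm 7 for every order of the colors and every assignment of signs to the colors. Keep the best solution found. The number of runs is constant.

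Let $3\le d<d_0$, and consider a uniformly random run. Pad the neighbor colors of $v$ to exactly $d$ colors other than its own, giving the added ones coefficient zero. The number of these colors that precede the color of $v$ is uniform on $\{0,\ldots,d\}$.

The expectation $\mathbb E|H_v|$ is a symmetric convex function of the $d$ absolute coefficients. Replacing them by their average gives

$$\mathbb E|H_v|\ge\frac{\|W_v\|_1}d\,\bar m_d,\qquad\bar m_d=\frac1{d+1}\sum_{i=0}^dm_i,$$

where $m_i$ is the mean absolute value of a sum of $i$ random signs. By (1), it suffices to prove $\bar m_d\ge\sqrt d/2$.

We have $m_0=0$, $m_1=m_2=1$, and $m_{i+1}=m_{i+2}=(1+1/i)m_i$ for even $i\ge2$. Induction gives $m_i\ge\frac34\sqrt i$ for even $i\ge4$, and $\bar m_d=\frac23m_d$ for even $d\ge2$. This proves the claim for even $d\ge4$. For odd $d\ge3$, the formula for $\bar m_{d+1}$ gives

$$\bar m_d=\frac{2d+1}{3(d+1)}m_{d+1}\ge\frac{2d+1}{4\sqrt{d+1}}\ge\frac{\sqrt d}2.\qquad\square$$

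**Remark 9.** A single run of Algorithm 7 suffices for the ratio $1/2+1/(4\sqrt{3d})$, if one square root per vertex is allowed. Scan in index order and let $\lambda_v=(3\sum_{u<v}W_{vu}^2)^{1/2}$. For $\lambda_v>0$,

$$|H_v|\ge\frac{3H_v^2}{2\lambda_v}-\frac{H_v^4}{2\lambda_v^3},$$

and for random signs the right side has mean at least $\lambda_v/3$.

Choose $z_v$ to maximize the gain of $v$ plus half the conditional expectations of these polynomials at its later neighbors. Each expectation needs only a partial sum and the remaining sums of squares and fourth powers, so the time is linear. The total gain is at least $\sum_v\lambda_v/6\ge\sum_v\|W_v\|_1/(4\sqrt{3d})$.

## 6. Hardness

We start from the following result [11]. Under the UGC, for every $\eta>0$ it is NP-hard to distinguish weighted digraphs whose optimum is at least a fraction $1-\eta$ of the total weight (YES) from those whose optimum is at most a fraction $1/2+\eta$ (NO).

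We may simplify the instances at a cost of $O(\eta)$ in both fractions. Loops carry at most a fraction $\eta$ of the weight in a YES instance, and can be removed. Rounding the weights gives a multigraph of polynomial size. Let $\beta$ be the sum of the positive differences between outdegree and indegree. Listing the vertices with positive difference first yields a permutation with gain at least $\beta$. So either $\beta$ is an $O(\eta)$ fraction of the arcs, or we can answer YES. In the first case, adding $\beta$ arcs balances all degrees.

Fix a large $d$. We may thus assume that the input $H$ is a multigraph with $M$ arcs, no loops and no isolated vertices, in which every indegree equals the corresponding outdegree. Its optimum is either at least $(1-1/d)M$ or at most $(1/2+1/d)M$.

We reduce the degree by replicating vertices and sampling arcs, following Trevisan [19]; see [5] for a recent refinement for Max-Cut. Trevisan's union bound over all solutions is too wasteful for orderings. We use Gaussian comparison instead, as in work on sparse random graphs [8], together with Chatterjee's form of the Lindeberg argument [7].

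Put $\theta=1/\lceil d^{1/3}\rceil$ and $D=(1-3\theta)d$. Replace each vertex $u$ of $H$ by a *cloud* $V_u$ of $d^3\deg(u)$ vertices, where $\deg$ is the total degree. There are $N=2d^3M$ new vertices. Let $m=DN/2$.

If $H$ has $M_{uu'}$ arcs from $u$ to $u'$, then for $a\in V_u$ and $b\in V_{u'}$ set

$$q_{ab}=\frac{mM_{uu'}}{M|V_u||V_{u'}|}\le d^{-2}.$$

Every row and every column of $q$ sums to $D/2$.

**Algorithm 10.**

1. Create each arc $(a,b)$ independently with probability $q_{ab}$, and let $X_{ab}$ be its indicator. Set
$$\epsilon_a^+=\frac2D\sum_b(X_{ab}-q_{ab}),\qquad\epsilon_b^-=\frac2D\sum_a(X_{ab}-q_{ab}).$$
2. Let $\theta_{ab}$ be the point of $[0,2\theta]$ nearest to $\theta-\epsilon_a^+-\epsilon_b^-$. Independently add a copy of each $(a,b)$ with probability $q'_{ab}=\theta_{ab}q_{ab}$, and let $X'_{ab}$ be its indicator.
3. Delete every arc that meets a vertex of degree above $d$ or shares both ends with another arc.

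Step 2 compensates for the degree fluctuations of Step 1, which an ordering could otherwise exploit.

**Theorem 11.** *Assume the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every $\varepsilon>0$ and every sufficiently large fixed $d$, no randomized polynomial algorithm has expected ratio*

$$\frac12+\frac{\sqrt{\pi/2}+\varepsilon}{\sqrt d}$$

*on all unweighted digraphs of maximum degree at most $d$ without cycles of length 2.*

**Proof.** All asymptotics are for $d\to\infty$, uniformly in $H$, and "with high probability" means with probability $1-o(1)$. Put $m'=(1+\theta)m$.

We use two standard facts.

- *Freedman's inequality* [10]. If a martingale has differences bounded by $b$ and total conditional variance at most $v$, it exceeds its initial value by $s$ with probability at most $\exp(-s^2/(2v+2bs))$.
- *The Sudakov–Fernique inequality* [20]. If finite centered Gaussian families satisfy $\mathbb E(G_z-G_{z'})^2\le\mathbb E(G'_z-G'_{z'})^2$ for all $z,z'$, then $\mathbb E\max G_z\le\mathbb E\max G'_z$.

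*Deletion and truncation.* The graph before Step 3 can be coupled as a subgraph of the union of two independent samples, with probabilities $q$ and $2\theta q$. In this union the expected degrees are at most $(1-\theta)d$. Given that an arc is present, another arc has the same ends with probability $O(d^{-2})$. By Chernoff's bound, one of its ends has degree above $d$ with probability $\exp(-\Omega(d^{1/3}))$. So with high probability Step 3 deletes at most $N$ arcs.

The truncation error in Step 2 satisfies

$$\mathcal E:=\sum_{a,b}q_{ab}\,|\theta_{ab}-(\theta-\epsilon_a^+-\epsilon_b^-)|\le\theta^{-3}\sum_{a,b}q_{ab}(\epsilon_a^++\epsilon_b^-)^4.$$

The fourth moments are $O(d^{-2})$, so $\mathbb E\mathcal E=O(N)$. With high probability, $\mathcal E\le Nd^{1/3}$.

*Counting arcs.* For a function $f$ on pairs, define

$$\bar f=\frac1m\sum_{a,b}q_{ab}f(a,b),\qquad f^+(a)=\frac2D\sum_bq_{ab}f(a,b),\qquad f^-(b)=\frac2D\sum_aq_{ab}f(a,b),$$

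and $f^\circ(a,b)=f(a,b)-f^+(a)-f^-(b)$. If $f$ is 0–1 valued, then $|f^\circ|\le2$. Substituting the definitions of $\epsilon^\pm$ shows that the number of arcs with $f=1$ after Step 2 is within $\mathcal E$ of

$$m'\bar f+\sum_{a,b}(X_{ab}-q_{ab})f^\circ(a,b)+\sum_{a,b}(X'_{ab}-q'_{ab})f(a,b).\tag{4}$$

*The YES case.* Order the clouds by an optimal order of $H$, and let $f$ indicate the forward pairs. Then $\bar f\ge1-1/d$. Both sums in (4) have mean zero and variance $O(m)=o(N^2)$. With high probability the output graph therefore has optimum at least $m'-o(N\sqrt d)$.

*The NO case.* A *labeling* $z$ assigns labels in $[d]$ to the new vertices, using each label equally often within each cloud. A *pattern* $R$ assigns to each pair with $M_{uu'}>0$ a function $R_{uu'}:[d]^2\to\{0,1\}$, nonincreasing in its first argument and nondecreasing in its second. There are at most $d^N$ labelings and $2^{d^2M}$ patterns. For $a\in V_u$ and $b\in V_{u'}$ put

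$$f_{R,z}(a,b)=R_{uu'}(z_a,z_b),$$

taking the value 0 when $M_{uu'}=0$.

Given a permutation of the new vertices, cut each cloud into $d$ equal consecutive groups and label them in order. Set $R_{uu'}(i,j)=1$ if some vertex of group $i$ in $V_u$ precedes some vertex of group $j$ in $V_{u'}$. Then $f_{R,z}=1$ on every forward pair with $q_{ab}>0$.

A backward pair can have $f_{R,z}=1$ only if the intervals spanned by its two groups intersect. For two given clouds this happens for at most $2d$ of the $d^2$ pairs of groups. Also, choosing a random representative of each cloud induces an order of $H$. So the forward pairs carry at most a fraction $1/2+1/d$ of the weight $q$. Hence

$$\bar f_{R,z}\le1/2+3/d.\tag{5}$$

It remains to bound the two sums in (4) for all $R$ and $z$ simultaneously.

Conditioned on Step 1, the second sum has variance at most $d^{2/3}N$. It exceeds $Nd^{1/3}\ln d$ with probability at most $\exp(-N\ln^2d/4)$. There are at most $\exp(2N\ln d)$ pairs $(R,z)$, so with high probability this happens for none of them.

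For the first sum, fix $R$, write $f_z=f_{R,z}$, and let

$$\Xi_R=\max_z\sum_{a,b}(X_{ab}-q_{ab})f_z^\circ(a,b).$$

Changing one $X_{ab}$ changes $\Xi_R$ by at most 2. Its Doob martingale thus has differences bounded by 2 and total conditional variance at most $4m$. Freedman's inequality gives

$$\Pr(\Xi_R>\mathbb E\Xi_R+4N)\le e^{-N/d}=e^{-2d^2M}.$$

With high probability, then, $\Xi_R\le\mathbb E\Xi_R+4N$ for every pattern.

To estimate $\mathbb E\Xi_R$, consider

$$\Phi(x)=\theta^{-1}\ln\sum_z\exp\Big(\theta\sum_{a,b}x_{ab}f_z^\circ(a,b)\Big).$$

It differs from the corresponding maximum by at most $\theta^{-1}N\ln d$, and its third derivative in any one coordinate is $O(\theta^2)$. Replace the variables $X_{ab}-q_{ab}$, one at a time, by independent centered Gaussians $g_{ab}$ with the same variances. The third absolute moments of both variables are $O(q_{ab})$. By Taylor's formula, $\mathbb E\Phi$ changes by $O(\theta^2m)$ in total. Thus

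$$\mathbb E\Xi_R\le\mathbb E\max_zG_z+O(Nd^{1/3}\ln d),\qquad G_z=\sum_{a,b}g_{ab}f_z^\circ(a,b).\tag{6}$$

The weights $q_{ab}$ depend only on the clouds, and all labelings are balanced. Hence $f_z^+(a)$ is a nonincreasing function of $z_a$ that depends only on $R$ and the cloud of $a$. Likewise $f_z^-(a)$ is a nondecreasing function of $z_a$. Set

$$t_a(z)=\tfrac12\big(1-f_z^+(a)+f_z^-(a)\big)\in[0,1].$$

For two labelings, let $\Delta=f_z-f_{z'}$ and $\delta_a=|t_a(z)-t_a(z')|$. Monotonicity gives $2\delta_a=|\Delta^+(a)|+|\Delta^-(a)|$. Changing first the label of the tail and then that of the head, monotonicity also gives

$$\sum_{a,b}q_{ab}\Delta(a,b)^2=\sum_{a,b}q_{ab}|\Delta(a,b)|\le\frac D2\sum_a\big(|\Delta^+(a)|+|\Delta^-(a)|\big)=D\sum_a\delta_a.$$

The function $\Delta^+$ sums to zero on each cloud, so $\sum_{a,b}q_{ab}\Delta^+(a)\Delta^-(b)=0$. Expanding the square, we obtain

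$$\begin{aligned}
\mathbb E(G_z-G_{z'})^2&\le\sum_{a,b}q_{ab}\Delta^\circ(a,b)^2\\
&=\sum_{a,b}q_{ab}\Delta(a,b)^2-\frac D2\sum_a\big(\Delta^+(a)^2+\Delta^-(a)^2\big)\\
&\le D\sum_a(\delta_a-\delta_a^2).
\end{aligned}$$

The last expression equals $\mathbb E(G'_z-G'_{z'})^2$ for $G'_z=\sqrt D\sum_aB_a(t_a(z))$, where the $B_a$ are independent Brownian bridges. The Sudakov–Fernique inequality yields

$$\mathbb E\max_zG_z\le N\sqrt{D\pi/8}.$$

Combine this with (4)–(6) and $m'=(1+o(1))dN/2$. With high probability, the optimum in the NO case is at most

$$m'\Big(\frac12+\frac{\sqrt{\pi/2}+o(1)}{\sqrt d}\Big).$$

In the YES case it is at least $m'(1-o(1/\sqrt d))$. An algorithm with the stated ratio, repeated sufficiently many times for the fixed $d$ and $\varepsilon$, would distinguish the two cases with bounded error. This would imply $\mathrm{NP}\subseteq\mathrm{BPP}$. □
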